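# Sample sizes that guarantee power from an effect size for Wald tests with logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample size calculations for Wald tests reduce a study to an effect size $f^2$ and take a sample proportional to $1/f^2$. We ask what sample size guarantees the target power when $f^2$ is all that is known. For logistic regression with categorical adjustors, such a sample size exists, with no assumption on the predictors or coefficients. With $p$ predictors and $L=\log(1/f^2)$, a sample of order $pL^3/(f^2\log L)$ always suffices. This order is also necessary once $p\ge L^7$. For a single predictor without adjustment, we find the exact constant: power $q\ge1/2$ requires $\{4+o(1)\}\log\{1/(1-q)\}L^2/f^2$ observations, whatever the significance level. No guarantee is possible with continuous adjustors, with two recently proposed surrogates for $f^2$, or in four other common generalized linear models, including linear regression.

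## 1 Introduction

Investigators planning a study can often state how large an effect they expect. They can rarely state the joint distribution of their variables. A team studying receipt of treatment, for example, may plan to test several exposures jointly in a logistic regression adjusted for sex and age group. They would like a sample size that is adequate however the exposures turn out to be distributed.

Power and sample size (PSS) methods for Wald tests have usually required that distribution as an input (Whittemore, 1981; Shieh, 2005; Demidenko, 2007). Recently, Cochran et al. (2025) organized the calculation for any generalized linear model (GLM) around $f^2$, the non-centrality parameter per observation. They proposed two interpretable measures, $\phi_{x|z}$ and $R^2_{x|z}$, from which to approximate it. They also bounded the approximation error as the coefficients shrink under a fixed covariate distribution. Yuan et al. (2026) extended the measures to quasi-likelihood models. Both papers use $f^2$ as the benchmark, which leaves open what $f^2$ itself ensures.

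There is reason for doubt. The Wald statistic can decrease as an effect grows (Hauck and Donner, 1977; Væth, 1985; Yee, 2022), and the maximum likelihood estimate (MLE) may not exist (Albert and Anderson, 1984). Finite-sample analyses of the MLE handle these problems through conditions on the covariates and the size of the coefficients (Ostrovskii and Bach, 2021; Chardon et al., 2024).

The closest work without such conditions is by Chardon et al. (2026). They showed that, with $d\ge3$ parameters, the log-likelihood ratio at the true parameter has worst-case order $d\log(en/d)$. That result concerns the likelihood alone, whereas the Wald statistic also depends on estimated weights. To our knowledge, no power guarantee for the Wald test has been established over all covariate distributions.

In this paper, we establish such a guarantee from $f^2$ alone. We show that its order is optimal when there are many predictors, and we find the exact worst-case power when there is one. Lastly, we identify settings in which no guarantee exists.

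## 2 Guarantees from an effect size

### 2.1 Motivation and intuition

Consider two equally likely groups with risks of 1% and 50%. Here $f^2\approx0.1005$, so the usual calculation prescribes $n=79$ for 80% power at the 5% level. Call an observation with outcome 1 a *case*. With probability $0.995^{79}\approx0.67$, the first group contains no case and the Wald statistic is zero. Power is therefore at most 33%.

The difficulty is that a few informative observations can account for most of $f^2$. In linear regression they can be arbitrarily rare, because a large enough predictor value compensates for any rarity. In logistic regression, weights decay exponentially in the log odds. Log odds much beyond $\pm\log n$ are thus irrelevant, and one informative observation accounts for at most about $4\log^2 n$ of the non-centrality $nf^2$. The same decay that causes the Hauck–Donner effect makes a guarantee possible.

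### 2.2 Definition and interpretation

Let $Y$ be a binary outcome, $\mathbf X$ a $p$-dimensional predictor, and $\mathbf Z$ a $k$-dimensional adjustor whose first entry is 1. The adjustor takes values in a given set $\mathcal Z$ that spans $\mathbb R^k$. We assume
$$
\mathbb E[Y\mid\mathbf X,\mathbf Z]=\mu=\sigma(\eta),\qquad \eta=\mathbf X'\boldsymbol\beta+\mathbf Z'\boldsymbol\lambda,\qquad \sigma(t)=1/(1+e^{-t}).
$$
The weight is $w=w(\eta)=\mu(1-\mu)$. A *design* consists of the coefficients and any distribution for $(\mathbf X,\mathbf Z)$ on $\mathbb R^p\times\mathcal Z$. Its effect size, as in Cochran et al. (2025), is
$$
f^2=\inf_{\boldsymbol\kappa}\mathbb E[w(\eta-\mathbf Z'\boldsymbol\kappa)^2].
$$
With $\eta_z$ the minimizing $\mathbf Z'\boldsymbol\kappa$, their two measures are given by
$$
\phi_{x|z}=2\,\mathrm{sd}(\eta-\eta_z),\qquad \frac{R^2_{x|z}}{1-R^2_{x|z}}=\mathbb E\left[\frac{\{\mu-\sigma(\eta_z)\}^2}{w}\right].
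$$

From $n$ independent observations, we obtain fitted values $\hat\eta_i$, $\hat\mu_i$ and $\hat w_i$ by maximum likelihood. The Wald statistic for $\boldsymbol\beta=0$ can be written as
$$
W=\min_{\boldsymbol\kappa}\sum_i\hat w_i(\hat\eta_i-\mathbf Z_i'\boldsymbol\kappa)^2 .
$$
The test rejects when $W$ exceeds the $1-\alpha$ quantile of $\chi^2_p$.

A rare category can cause separation at any sample size, so we need a convention for it. Fitted probabilities converge along every sequence that maximizes the likelihood (Geyer, 2009; Supplementary Text A), and we use their limits. Terms with $\hat\eta_i=\pm\infty$ count as zero, in keeping with $w(t)t^2\to0$.

For a target power $q\in(0,1)$, define the **guaranteed sample size**
$$
N(\epsilon)=\min\{N:\ \text{power is at least } q \text{ for every } n\ge N \text{ and every design with } f^2\ge\epsilon\}.
$$
We set $N(\epsilon)=\infty$ if there is no such $N$, and write $L=\log(1/\epsilon)$.

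For convenience, we allow designs with singular information. Our lower bounds do not rely on this. Mixing in a small amount of a non-degenerate distribution lowers $f^2$, and alters power, by as little as we like.

## 3 Power and sample size

### 3.1 A guarantee for arbitrary predictors

We need one assumption, which covers any fixed coding of categorical adjustors.

**Assumption 1.** *The set $\mathcal Z$ is finite.*

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $\mathcal Z$, with the following property. Let $r\ge p+k$ and $T=\log(n/r)\ge3$. For every design, with probability at least $1-e^{-r}$,*
$$
nf^2\le 8TW+C\,\frac{rT^3}{\log T}.
$$

The theorem says that a large non-centrality forces a large Wald statistic. It requires no moments for the predictors, no bound on the coefficients, and no finite MLE. Solving for $n$ gives the guarantee.

**Corollary 1.** *Under Assumption 1, there is a constant $C$, depending only on $\mathcal Z$, such that for all $\epsilon\le0.1$,*
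$$
N(\epsilon)\le C\left\{p+\log\frac1{\alpha(1-q)}\right\}\frac{L^3}{\epsilon\log L}.
$$

### 3.2 Many predictors

Section 2.1 accounts for a factor $L^2$. The remaining factor $L/\log L$ is also needed.

**Theorem 2.** *Fix $\alpha$, $q$ and $\mathcal Z$.*

*(a) For all sufficiently small $\epsilon$ and all $p$, $N(\epsilon)\ge qpL^2/\epsilon$.*

*(b) There is an absolute constant $c>0$ with the following property. For small $\epsilon$ and $p\ge L^7$, there are a design with $f^2\ge\epsilon$ and a sample size $n\ge cpL^3/(\epsilon\log L)$ whose power tends to zero as $\epsilon\to0$, uniformly in $p$.*

**Corollary 2.** *Under Assumption 1, for fixed $\alpha$ and $q$, as $\epsilon\to0$,*
$$
N(\epsilon)\asymp\frac{p\,\log^3(1/\epsilon)}{\epsilon\,\log\log(1/\epsilon)}\qquad\text{uniformly over }p\ge L^7 .
$$

This is therefore the exact order of the best rule that prescribes a number of observations per predictor.

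The rate has a simple interpretation. Overfitting can gain about $pL$ in log-likelihood. Shrinking the fitted weight of an informative case by a power of $L$ costs only about $\log L$. The fit can thus discount about $pL/\log L$ cases, each worth about $L^2$ in non-centrality.

Outliers are known to pull the logistic MLE toward zero (Croux et al., 2002). The design in part (b) contains no contamination. Instead, it makes some correctly modelled cases act as outliers.

### 3.3 A single predictor

One predictor leaves too little room for this kind of overfitting, and we can compute the worst case exactly.

**Theorem 3.** *Let $p=1$ and $\mathbf Z=1$, and fix $\alpha$. If $\epsilon\to0$ and $n\epsilon/(4L^2)\to t\in[\log2,\infty]$, then*
$$
\inf_{\text{designs with }f^2\ge\epsilon}\text{power}\ \longrightarrow\ 1-e^{-t}.
$$
*Moreover, for each $q\in[1/2,1)$,*
$$
N(\epsilon)=\{4+o(1)\}\log\left(\frac1{1-q}\right)\frac{L^2}{\epsilon}.
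$$

The worst-case power curve is exponential and does not involve $\alpha$. For 80% power at the 5% level, the usual $7.85/f^2$ becomes asymptotically $6.44\log^2(1/f^2)/f^2$. A binary predictor attains the bound, so no skewed or heavy-tailed predictor is worse to first order.

## 4 Limits of the guarantee

The guarantee depends on the adjustors, the effect size measure, and the GLM.

**Theorem 4.**

*(a) If $\mathcal Z$ is infinite, then $N(\epsilon)=\infty$ for all $\epsilon\le1/(10k^2)$.*

*(b) Fix $n$ and a value of either $\phi_{x|z}>0$ or $R^2_{x|z}\in(0,1)$. There are logistic designs with this value, $p=1$, $\mathbf Z=1$ and $\mathbb E[Y]=1/2$, whose power is arbitrarily close to zero.*

*(c) Consider a normal or Bernoulli GLM with identity link, or a Poisson or Gamma GLM with log link. Define $f^2$ using the weight $(\partial\mu/\partial\eta)^2/\mathrm{var}(Y\mid\mathbf X,\mathbf Z)$. For any $n$ and $\epsilon$, there are designs with $p=1$, $\mathbf Z=1$ and $f^2\ge\epsilon$ whose predictor is constant in the sample with probability arbitrarily close to one.*

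Thus Assumption 1 is necessary as well as sufficient for small $\epsilon$. Part (c) covers linear regression and every non-logistic GLM simulated by Cochran et al. (2025). These statements do not conflict with their theorems, which hold the covariate distribution fixed. Proofs of all four theorems are in Supplementary Text B.

## 5 Conclusion

We asked whether an effect size can guarantee the power of a Wald test. For logistic regression with categorical adjustors, $f^2$ does so at a polylogarithmic cost. The cost is of order $L^2$ for one unadjusted predictor, and $L^3/\log L$ per predictor when there are many. Replacing $f^2$ by either surrogate loses the guarantee.

Our results have limitations. For $2\le p<L^7$, and for one predictor with adjustors, our bounds differ by a factor of order $L/\log L$. The constant in Theorem 1 is not explicit, and the least favourable designs involve very small risks. The bounds therefore describe what an effect size can ensure and should not replace routine PSS formulas. Finally, we assume a correct model and do not address whether the test holds its level uniformly over designs.

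---

# Supplementary Text

Below, $c$ and $C$ are positive constants that depend at most on $\mathcal Z$ and may change between lines.

## A Detailed derivations

**Weights.** The function $w$ is even and decreasing in $|t|$, and $|(\log w)'|\le1$. We have
$$
w(t)\le e^{-|t|},\qquad w(t)\ge e^{-M}w(s)\quad\text{if } M\ge 0 \text{ and } |t|\le|s|+M. \tag{S1}
$$

**Fitted values.** Let $(\hat\mu_i)$ maximize the likelihood over the closure, in $[0,1]^n$, of the model's mean vectors. This closure is unchanged when a model linear predictor is added to the logits. Differentiating in such directions gives the score equations
$$
\sum_i(Y_i-\hat\mu_i)\mathbf X_i=0,\qquad \sum_i(Y_i-\hat\mu_i)\mathbf Z_i=0. \tag{S2}
$$
By (S2), the log-likelihood of any model mean vector $(m_i)$ equals $\sum_i\{\hat\mu_i\log m_i+(1-\hat\mu_i)\log(1-m_i)\}$. It falls short of the supremum by the sum of the Kullback–Leibler divergences $\mathrm{KL}(\hat\mu_i\|m_i)$. Hence every maximizing sequence converges to $(\hat\mu_i)$.

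Let $P_i$ and $\hat P_i$ be the true and fitted Bernoulli mass functions, and let $g_i=\log\{\hat P_i(Y_i)/P_i(Y_i)\}$. Taking $m_i=\mu_i$ above gives
$$
\sum_ig_i=\sum_iK_i,\qquad K_i:=\mathrm{KL}(\hat\mu_i\|\mu_i)=\int_{\eta_i}^{\hat\eta_i}(t-\eta_i)w(t)\,dt. \tag{S3}
$$

**Bounded adjustment.** Under Assumption 1, with $T=\log(n/r)$, there is always a $\boldsymbol\kappa$ such that
$$
\max_{z\in\mathcal Z}|z'\boldsymbol\kappa|\le C_0T,\qquad \sum_i\hat w_i(\hat\eta_i-\mathbf Z_i'\boldsymbol\kappa)^2\le2W+8r, \tag{S4}
$$
where $C_0$ depends only on $\mathcal Z$.

To see this, clip $\hat\eta_i$ to $[-T,T]$ and call the result $\bar\eta_i$. By (S1), $\sum_i\hat w_i(\hat\eta_i-\bar\eta_i)^2\le ne^{-T}=r$. Regress $\bar\eta_i$ on $\mathbf Z_i$ with weights $\hat w_i$. The triangle inequality bounds the sum in (S4) by $(\sqrt W+2\sqrt r)^2$.

A full-rank weighted least squares solution is a convex combination of the solutions of its nonsingular $k\times k$ subsystems (Ben-Tal and Teboulle, 1990). Only finitely many such matrices have rows in $\mathcal Z$, which gives the first bound. If the rank is deficient, add each $z\in\mathcal Z$ as an observation with response zero and small weight. Then take a subsequential limit as that weight vanishes.

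**A standard deviation bound.** Let $G$ be a fixed function of one observation, with $|G|\le b$. Let $\mathcal H$ be the class of intersections of two half-spaces in $\mathbb R^{p+k}$, including the whole space. Its Vapnik–Chervonenkis dimension is $v=\mathcal O(p+k)$. With probability at least $1-e^{-s}$,
$$
\sup_{H\in\mathcal H}\Big|\sum_{i\in H}G_i-n\mathbb E[G1_H]\Big|\le C\Big\{\sqrt{(v+s)\,n\mathbb E[G^2]}+(v+s)b\Big\}. \tag{S5}
$$
Here $i\in H$ means $(\mathbf X_i,\mathbf Z_i)\in H$. The expected supremum is at most $C\sqrt{vn\mathbb E[G^2]}$ by van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1). The inequality of Bousquet (2002) then gives (S5).

## B Proof of theorems

### B.1 Theorem 1 and Corollary 1

We start with two lemmas, both under the conditions of Theorem 1. The first is a variant of the likelihood ratio bound of Chardon et al. (2026) that also limits the number of badly fitted observations. It uses the classical device of averaging the fitted and true densities (see van de Geer, 1993).

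**Lemma S1.** *With probability at least $1-e^{-2r}$,*
$$
\tfrac12\sum_iK_i+\sum_i\log\cosh(g_i/2)\le4rT .
$$

***Proof.*** Condition on the covariates. By (S3), the exponential of the left side equals
$$
\prod_i\frac{P_i(Y_i)+\hat P_i(Y_i)}{2P_i(Y_i)} .
$$
Divide $[0,1]$ into $J=\lceil n/r\rceil$ equal intervals. Classify each parameter value by the intervals containing its $n$ means. The class is determined by at most $nJ$ affine inequalities in $p+k\le r$ variables. Sauer's lemma therefore allows at most $(enJ/r)^r$ classes.

Within a class and its closure, the $i$th mass function is bounded by some $\bar P_i$ with $\bar P_i(0)+\bar P_i(1)=1+1/J$. Summing over classes, the product has expectation at most
$$
(enJ/r)^r\{1+1/(2J)\}^n\le(2e^{2T+3/2})^r\le e^{3rT}.
$$
Markov's inequality completes the proof. $\square$

For the second lemma, let $a=(\eta-\mathbf Z'\boldsymbol\kappa)1\{|\eta|\le T\}$ and $V=n\mathbb E[wa^2]$.

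**Lemma S2.** *With probability at least $1-e^{-2r}$,*
$$
\Big|\sum_{i\in H}\xi_ia_i^2-n\mathbb E[wa^21_H]\Big|\le C\big(T\sqrt{rV}+rT^2\big)
$$
*simultaneously for all $H\in\mathcal H$, all $\boldsymbol\kappa$ with $\max_z|z'\boldsymbol\kappa|\le C_0T$, and all $\xi\in\{Y(1-\mu),\,(1-Y)\mu,\,w\}$.*

***Proof.*** Each $\xi$ lies in $[0,1]$ and has conditional mean $w$. Let $I_z=1\{\mathbf Z=z,|\eta|\le T\}$. Choose $m_z\in[-T,T]$ with $\mathbb E[w(\eta-m_z)I_z]=0$, and put $d_z=m_z-z'\boldsymbol\kappa$. Then
$$
\xi a^2=\sum_z\big\{\xi(\eta-m_z)^2I_z+2d_z\,\xi(\eta-m_z)I_z+d_z^2\,\xi I_z\big\},
$$
$$
V=n\sum_z\mathbb E\big[w\{(\eta-m_z)^2+d_z^2\}I_z\big].
$$
Each of the $3|\mathcal Z|$ terms $G$ in the first display satisfies $|G|\le CT^2$ and $n\mathbb E[G^2]\le CT^2V$. Each is also a scalar multiple of a function that does not depend on $\boldsymbol\kappa$. Since (S5) is homogeneous in $G$, it suffices to apply it to these $9|\mathcal Z|$ fixed functions with $s=2r+\log(9|\mathcal Z|)$. $\square$

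**Proof of Theorem 1.** Both lemmas hold with probability at least $1-e^{-r}$. Assume they do, and take $\boldsymbol\kappa$ from (S4). For $M\in[\frac12\log T,\log T]$, consider the observations in
$$
H_1:\ \hat\eta<\min(\eta,0)-M,\qquad H_0:\ \hat\eta>\max(\eta,0)+M .
$$
Choose $M$ so that no observation lies on either boundary. A finite parameter far enough along a maximizing sequence then classifies the observations in the same way. We may therefore regard $H_0$ and $H_1$ as disjoint members of $\mathcal H$.

If $i\in H_1$ and $Y_i=1$, then
$$
-g_i=\int_{\hat\eta_i}^{\eta_i}\{1-\sigma(t)\}\,dt\ge M/2 .
$$
By Lemma S1, there are at most $CrT/\log T$ such observations. The same holds for $i\in H_0$ with $Y_i=0$. Since $a_i^2\le CT^2$,
$$
\sum_{i\in H_1}Y_i(1-\mu_i)a_i^2+\sum_{i\in H_0}(1-Y_i)\mu_ia_i^2\le CrT^3/\log T .
$$

If $i\notin H_0\cup H_1$, then (S1) gives $w(t)\ge w_i/T$ for all $t$ between $\eta_i$ and $\hat\eta_i$. Hence $\hat w_i\ge w_i/T$ and $K_i\ge w_i(\hat\eta_i-\eta_i)^2/(2T)$. It follows that
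$$
w_ia_i^2\le2T\hat w_i(\hat\eta_i-\mathbf Z_i'\boldsymbol\kappa)^2+4TK_i .
$$
By (S4) and Lemma S1, these terms sum to at most $4TW+CrT^2$.

Now apply Lemma S2 to the three regions, treating the third as the whole space minus the other two. We obtain
$$
V\le4TW+CrT^3/\log T+CT\sqrt{rV}.
$$
The last term is at most $V/2+CrT^2$, so $V\le8TW+CrT^3/\log T$. Finally,
$$
nf^2\le V+n(1+C_0)^2\sup_{|t|>T}t^2e^{-|t|}\le V+CrT^2 .\qquad\square
$$

**Proof of Corollary 1.** Take $r=p+k+\log[1/\{\alpha(1-q)\}]$. The critical value is at most $2p+3\log(1/\alpha)\le3r$ (Laurent and Massart, 2000, Lemma 1). On the event in Theorem 1, failure to reject thus implies $e^T\log T/T^3\le C/\epsilon$. The left side is increasing for $T\ge3$. It exceeds the right side once $e^T=n/r$ is a large enough multiple of $L^3/(\epsilon\log L)$. $\square$

### B.2 Theorem 2

In both parts $\mathbf Z$ is constant, so $\mathbf Z'\boldsymbol\lambda$ is an intercept. Both designs use polynomials to isolate a few observations, as do the lower bounds of Chardon et al. (2026).

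**Proof of (a).** Let $B$ be Bernoulli$(1/2)$, let $\zeta$ be independent and uniform on $[0,1]$, and set $\mathbf X=B(1,\zeta,\dots,\zeta^{p-1})$. Let $\eta=-\ell$ if $B=1$ and $\eta=\ell-\sqrt\ell$ otherwise. Write $\omega_1=w(\ell)/2$, $\omega_0=w(\ell-\sqrt\ell)/2$ and $\pi=\mathbb P(B=1,Y=1)$. As $\ell\to\infty$,
$$
f^2=\frac{\omega_0\omega_1}{\omega_0+\omega_1}(2\ell-\sqrt\ell)^2\sim4\ell^2\pi .
$$
Choose $\ell$ large with $f^2=\epsilon$. Then $\ell\sim L$ and $\pi\sim\epsilon/(4L^2)$.

Suppose the group $B=1$ has at most $(p-1)/2$ cases, at values $\zeta_j$. For small $\gamma>0$, the polynomial $\gamma-\prod_j(\zeta-\zeta_j)^2$ almost surely separates them strictly from the rest of the group. By (S2), $\hat\mu_i=Y_i$ throughout the group. The other group has a single fitted value, so $W=0$. Therefore
$$
\text{power}\le\mathbb P\{\mathrm{Binomial}(n,\pi)\ge p/2\}\le2n\pi/p, \tag{S6}
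$$
which proves (a). $\square$

**Proof of (b).** *The design.* Let $\ell$ be the large solution of $\epsilon=\ell^2e^{-3\ell}/2$, so that $\ell\sim L/3$. Set
$$
m=\frac p5,\quad \rho=\frac{\ell}{10\log\ell},\quad K=\rho m,\quad U=\frac K{\ell^3},\quad n=\lceil Ke^{3\ell}\rceil,\quad J=\lceil me^{2\ell}\rceil .
$$
Write $\mathbf X=(X_1,X_2,\mathbf X_3)$ with $\mathbf X_3\in\mathbb R^{p-2}$. Let $\eta=-2\ell+\ell X_1-X_{3,1}$, where $X_{3,1}$ is the first entry of $\mathbf X_3$. Let $v(s)=(1,s,\dots,s^{p-3})$, where the *site* $s$ is uniform on $\{1,\dots,J\}$. There are five types of observation.

| Type | $\mathbf X$ | $\eta$ | Expected number of cases |
|---|---|---|---|
| $0$ | $(0,0,0)$ | $-2\ell$ | $K$ |
| $+$ | $(1,-1,0)$ | $-\ell$ | $K/2+U$ |
| $-$ | $(-1,-1,0)$ | $-3\ell$ | $K/2+U$ |
| $A$ | $(0,\rho,v(s))$ | $-2\ell-1$ | $m$ |
| $B$ | $(0,0,nv(s))$ | $-2\ell-n$ | at most $ne^{-n}$ |

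The last column defines the probabilities of the first four types. These sum to $1/2+o(1)$, and type $B$ receives the remainder.

Types $+$ and $-$ each have expected total weight at least $K/2$, and their log odds differ by $2\ell$. Hence $nf^2\ge K\ell^2$, which gives $f^2\ge\epsilon$. Also $n\ge K\ell^2/(2\epsilon)\ge cpL^3/(\epsilon\log L)$.

*A typical sample.* Let $O_j$ be the observed number of cases of type $j$. Let $\mathcal S$ be the set of sites with a type $A$ case. With probability tending to one, all of the following hold.

1. The sizes of groups $0,+,-$ and the count $O_0$ are within a factor 2 of their means, and $O_B=0$.
2. $|O_\pm-K/2-U|\le U/10$ and $|\rho O_A-K|\le U/10$.
3. At most $me^{-\ell}$ type $A$ cases occur at sites with no type $B$ observation.
4. At most $me^{\ell/2}$ type $A$ observations occur at sites in $\mathcal S$.

Item 1 is immediate from the means. Item 2 follows from Chebyshev's inequality, since the variances are at most $\rho^2m=U^2\ell^6/m=o(U^2)$. This is where we use $p\ge L^7$. The counts in items 3 and 4 have means at most $m\exp(-e^\ell)$ and $4m$, so Markov's inequality applies.

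*The fit.* Let $F_j$ be the sum of fitted probabilities over type $j$. Write $O_A(s)$, $F_A(s)$ and $F_B(s)$ for totals at site $s$. The score equation for $\mathbf X_3$ says that
$$
\sum_sP(s)\{O_A(s)-F_A(s)-nF_B(s)\}=0
$$
for every polynomial $P$ of degree at most $p-3$.

Since $|\mathcal S|\le O_A\le2m$, we may take $P(s)=\prod_{j\in\mathcal S}(s-j)^2$. This shows that $F_A(s)=F_B(s)=0$ off $\mathcal S$. Omitting one squared factor at a time then gives
$$
F_A(s)+nF_B(s)=O_A(s)\quad\text{at every site}. \tag{S7}
$$
In particular $F_B\le2m/n<1/2$, so every type $B$ observation has negative fitted log odds.

The score equations for $X_1$ and $X_2$ give $F_\pm=O_\pm-\rho(O_A-F_A)/2$. By item 2 and (S7),
$$
U/2\le F_\pm\le\min\{O_\pm,\ 3U/2+\rho F_A/2\}. \tag{S8}
$$
The intercept equation gives $O_0-1\le F_0\le4K$. Hence the fitted log odds of these three groups are finite, with
$$
\hat\eta_0=-2\ell+\mathcal O(1),\qquad -3\log\ell-\mathcal O(1)\le\hat\eta_\pm-\eta_\pm\le\mathcal O(1).
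$$

At a site containing both types $A$ and $B$, linearity of the model gives
$$
\hat\eta_A(s)=\hat\eta_0+\rho\left(\hat\eta_0-\frac{\hat\eta_++\hat\eta_-}2\right)+\frac{\hat\eta_B(s)-\hat\eta_0}{n}\le-1.7\ell+o(\ell)\le-\frac{3\ell}2 .
$$
The identity passes to the limit along a maximizing sequence because $\hat\eta_0$ and $\hat\eta_\pm$ are finite. Apply this bound with item 4 at such sites in $\mathcal S$, and apply (S7) with item 3 at all other sites. We obtain $F_A\le2me^{-\ell}$. Then (S8) gives $F_\pm\le2U$.

*The statistic.* We have $W\le\sum_i\hat w_i(\hat\eta_i-\hat\eta_0)^2$. Type 0 contributes nothing. Types $\pm$ contribute $\mathcal O(U\ell^2)=\mathcal O(m/\log\ell)$. Among types $A$ and $B$, observations with $|\hat\eta_i|\le5\ell$ contribute $\mathcal O\{\ell^2(F_A+F_B)\}=o(m)$. The others contribute $\mathcal O(n\ell^2e^{-5\ell})=o(m)$.

Thus $W=o(p)$, whereas the critical value is $\{1+o(1)\}p$. $\square$

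### B.3 Theorem 3

Let $\psi(x)=\log\cosh(x/2)$, which is of order $\min(x^2,|x|)$. We need two elementary inequalities.

**Lemma S3.** *Let $Y$ be Bernoulli$(\mu)$. Let $g$ be the log-likelihood ratio obtained by adding $u$ to its log odds. Then*
$$
\mathbb E\exp\big[g/2+|Y-\mu|\,1\{(Y-\mu)u<0\}\,\psi(u)\big]\le1 .
$$

***Proof.*** By symmetry, take $u<0$. Put $x=e^{u/2}$, $A=1-\mu+\mu x$ and $B=1-\mu+\mu x^2=A^2+w(1-x)^2$. The expectation is
$$
\{1-\mu+\mu x\cosh(u/2)^{1-\mu}\}/\sqrt B .
$$
Use $y^{1-\mu}\le1+(1-\mu)(y-1)$ and $x\{\cosh(u/2)-1\}=(1-x)^2/2$. The numerator is then at most $A+(B-A^2)/2$. This is at most $\sqrt B$, because $A\le\sqrt B\le1$. $\square$

**Lemma S4.** *If $a,b>0$ and $ab/(a+b)\ge t\ge\log2$, then $(1-e^{-a})(1-e^{-b})\ge1-e^{-t}$.*

***Proof.*** The derivative of $\log x\log(1-x)$ has the sign of $(1-x)\log(1-x)-x\log x$. The latter is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Substituting $x=e^{-s}$ shows that $\varphi(s)=-s\log(1-e^{-s})$ decreases for $s\ge\log2$. Since $a,b\ge t$ and $1/a+1/b\le1/t$, we get $\varphi(a)/a+\varphi(b)/b\le\varphi(t)/t$. This is the claim. $\square$

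**Proof of Theorem 3.** For $p=1$, the first inequality in (S6) bounds the worst-case power above by $1-e^{-t}+o(1)$, for every $t>0$. Because $n/\log^2n$ is eventually increasing, both assertions follow from this claim:

> For fixed $t\in[\log2,\infty)$, any sequence of designs with $nf^2\ge\{4t-o(1)\}\log^2n$ has power at least $1-e^{-t}-o(1)$.

*Notation.* Since $\beta\ne0$, we may take $\eta$ itself as the predictor. The model's linear predictors are then $\eta+u(\eta)$ with $u$ affine. Let $u'$ denote the slope of $u$. Let $\Lambda(u)$ be the log-likelihood ratio against the truth, which is concave in $u$. Set
$$
T=\log n+\sqrt{\log n},\quad M=(\log T)^{1/20},\quad D=M^{10},\quad h=T/M^3,\quad\theta=2\log M .
$$

Define a measure on $[-T,T]$ by $\nu(E)=n\mathbb E[w1\{\eta\in E\}]$. Let $S$ be its mass, $\bar x$ its mean, and $V=\int(x-\bar x)^2d\nu$. By (S1), $nf^2\le V+4nT^2e^{-T}=V+o(1)$. Hence, for large $n$,
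$$
V\ge\{4t-o(1)\}T^2\ge T^2,\qquad S\ge V/T^2\ge1 .
$$
The norm defined by $\|u\|^2=\int u^2d\nu=Su(\bar x)^2+V(u')^2$ therefore satisfies
$$
|u'|\le\|u\|/T,\qquad|u(x)|\le(2+|x|/T)\|u\|. \tag{S9}
$$

Let $\mathcal N$ be a $\frac12$-net of the circle $\|u\|=D$, consisting of $\mathcal O(D)$ points on it. Define the penalty
$$
\Pi(u)=\sum_{|\eta_i|\le T}|Y_i-\mu_i|\,1\{(Y_i-\mu_i)u(\eta_i)<0\}\,\psi(u(\eta_i)),
$$
whose mean is $\int\psi(u)\,d\nu$. Let $\mathcal G$ be the event that $\Pi(u)\ge M$ for all $u\in\mathcal N$. We show that the test rejects on $\mathcal G$, and then bound $\mathbb P(\mathcal G)$. Throughout, we discard events of probability $o(1)$.

*Step 1: the test rejects on $\mathcal G$.* For $\|v\|\le\sqrt2$, (S1) and (S9) give
$$
-\mathbb E\Lambda(v)\le n\mathbb E\big[we^{|v(\eta)|}v(\eta)^2\big]=\mathcal O(1).
$$
Also $\mathbb Ee^{\Lambda(v)}=1$, so $\mathbb E|\Lambda(v)|=\mathcal O(1)$. Apply this at the corners of a square enclosing the unit disc. Concavity gives $\inf_{\|v\|\le1}\Lambda(v)\ge-\mathcal O_P(1)$.

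Suppose $\Lambda(u)\ge0$ for some $\|u\|\ge2D$. By concavity we may take $\|u\|=2D$. Some $u_*\in\mathcal N$ equals $(u+v)/2$ with $\|v\|\le1$, so $\Lambda(u_*)\ge-\mathcal O_P(1)$. However, Lemma S3 gives $\Lambda/2+\Pi\le M/2$ on all of $\mathcal N$ with probability $1-\mathcal O(De^{-M/2})$. On $\mathcal G$ this forces $\Lambda(u_*)\le-M$, a contradiction.

Thus the likelihood has a maximizer with $\|\hat u\|\le2D$. By (S1) and (S9),
$$
W\ge\tfrac14e^{-6D}\hat V,\qquad \hat V:=\min_{x_0}\sum_{|\eta_i|\le T}w_i(\eta_i-x_0)^2 .
$$
Since $D=\sqrt{\log T}$, the test rejects for large $n$ if $\hat V\ge T$.

Suppose instead that $\hat V<T$, with minimizer $x_0$. Let $u$ be the positive multiple of $x-x_0$ with norm $D$. With sums restricted to $|\eta_i|\le T$, (S9) gives $\sum_iw_iu(\eta_i)^2\le D^2/T$. Moreover, $\sup_{\|v\|\le1}\sum_iw_iv(\eta_i)^2$ has mean at most 2. The nearest net point $u_*$ therefore has $\sum_iw_iu_*(\eta_i)^2=\mathcal O_P(1)$.

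This net point depends only on the covariates, and $\psi(x)\le x^2$. Markov's inequality, applied conditionally, gives $\Pi(u_*)=\mathcal O_P(1)$. Hence $\mathbb P(\mathcal G,\hat V<T)\to0$.

*Step 2: net points with a small supremum.* A sum of independent variables in $[0,b]$ with mean $m$ falls below $m/2$ with probability at most $e^{-m/(8b)}$. Whenever $m/b\ge M$, this Chernoff bound can be used for $\mathcal O(D)$ sums at once.

Write $|u|_\infty$ for the supremum of $|u|$ over $[-T,T]$. If $u\in\mathcal N$ and $|u|_\infty\le M^8$, then $\Pi(u)$ has mean at least $cD^2/M^8=cM^{12}$ and terms at most $M^8$. So $\Pi(u)\ge M$ for all such $u$. Call the remaining net points *large*.

To handle them, we use Hoeffding's formula for a variance:
$$
V=\iint_{[-T,T]^2}\Gamma(x,y)\,dx\,dy,\qquad\Gamma(x,y)=\frac{\nu[-T,x\wedge y]\;\nu[x\vee y,T]}S .
$$
It follows from $V=S^{-1}\iint_{s_1<s_2}(s_2-s_1)^2d\nu\,d\nu$ by viewing $(s_2-s_1)^2$ as the area of $[s_1,s_2]^2$. Let $Q$ be the contribution of the strip $|x-y|<h$. The same argument gives
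$$
Q\le\frac2S\iint_{s_1<s_2}\min\{(s_2-s_1)^2,\ h(s_2-s_1)\}\,d\nu\,d\nu,\qquad Q\le4hTS. \tag{S10}
$$

*Step 3: the case $Q\ge T^2/M$.* Let $u$ be large. Suppose first that $|u'|\ge|u|_\infty/(4T)$, so that $|u'|\ge1/h$. For $d=s_2-s_1>0$,
$$
\psi(u(s_1))+\psi(u(s_2))\ge\psi(u'd/2)\ge c\,(|u'|/h)\min(d^2,hd).
$$
Integrating and using (S10) gives $\int\psi(u)\,d\nu\ge c|u'|Q/h\ge cM^2|u|_\infty$.

Otherwise $|u|\ge|u|_\infty/2$ throughout $[-T,T]$. The same lower bound then holds, because (S10) gives $S\ge M^2/4$. The Chernoff bound now yields $\mathbb P(\mathcal G)\to1$.

*Step 4: the case $Q<T^2/M$.* Let $\tau=\sup_{|x-y|\ge h}\Gamma(x,y)$. Since $V\le4T^2\tau+Q$, we have $\tau\ge t-o(1)$. Choose intervals $A=[-T,x_1]$ and $B=[x_2,T]$, with $x_2-x_1\ge h$, whose masses $a$ and $b$ satisfy
$$
ab/(a+b)\ge ab/S\ge\tau-o(1).
$$
Since $h>2\theta$, we may assume $x_2>\theta$, after replacing $(Y,\eta)$ by $(1-Y,-\eta)$ if needed.

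Suppose a large $u\in\mathcal N$ has $\Pi(u)<M$. Then the following hold.

(i) Every observation with $Y_i=0$ and $\eta_i\in[-\theta,T]$ has $u(\eta_i)<M^4$. Every observation with $Y_i=1$ and $\eta_i\in[-T,\theta]$ has $u(\eta_i)>-M^4$.

(ii) The sets $\{x<-\theta:u(x)\ge M^4\}$ and $\{x>\theta:u(x)\le-M^4\}$ each have $\nu$-mass below $1/M$.

For (i), a violating observation would alone contribute at least $\psi(M^4)/(2M^2)>M$ to the penalty. For (ii), suppose the first set has mass at least $1/M$. The sum of $(1-Y_i)\mu_i$ over it has this mass as its mean and has terms at most $M^{-2}$. By the Chernoff bound the sum is at least $1/(2M)$, so $\Pi(u)\ge\psi(M^4)/(2M)>M$. The second set is symmetric.

Let $B^\circ$ consist of the points $x\in B$ with $\nu[x_2,x]\ge1/M$ and $\nu[x,T]\ge1/M$. Then $\nu(B^\circ)\ge b-2/M$. Consider three events:

- $E_B$: some observation has $Y_i=0$ and $\eta_i\in B^\circ$.
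- $E_0$: either $\nu(A\cap[-T,-\theta))\ge1/M$, or some observation has $Y_i=0$ and $\eta_i\in A\cap[-\theta,T]$.
- $E_1$: either $\nu(A\cap(\theta,T])\ge1/M$, or some observation has $Y_i=1$ and $\eta_i\in A\cap[-T,\theta]$.

On $E_B$, the observation in question has $|u(\eta_i)|<M^4$. The upper bound is (i). If the lower bound failed, monotonicity would give $u\le-M^4$ on $[x_2,\eta_i]$ or on $[\eta_i,T]$, contrary to (ii).

By (i) and (ii), $E_0$ implies $u<M^4$ somewhere in $A$, and $E_1$ implies $u>-M^4$ somewhere in $A$. When all three events occur, $|u'|\le2M^4/h$ and so $|u|_\infty\le5M^7$. This contradicts $u$ being large. Therefore
$$
\mathbb P(\mathcal G)\ge\mathbb P(E_B\cap E_0\cap E_1)-o(1).
$$

It remains to bound this probability. The expected number of observations in a set $E$ with a given outcome is at least $\nu(E)$.

Suppose first that $E_0$ or $E_1$ holds through its mass condition. We then need at most two disjoint kinds of observation, with expected counts at least $a-1/M$ and $b-2/M$. Use inclusion–exclusion and the uniform bound $|(1-x)^n-e^{-nx}|\le1/n$ for $x\in[0,1]$. Together with Lemma S4, these give
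$$
\mathbb P(\mathcal G)\ge(1-e^{-a})(1-e^{-b})-o(1)\ge1-e^{-t}-o(1).
$$

Suppose instead that neither mass condition holds. Since $a\ge t-o(1)$, we must have $x_1\ge-\theta$, and hence $\nu[-T,-\theta)<1/M$. Then $\Gamma<1/M$ outside $[-\theta,T]^2$, so $V\le(T+\theta)^2\tau+5T^2/M$. This gives $a,b\ge4t-o(1)$. A union bound yields
$$
\mathbb P(\mathcal G)\ge1-3e^{-4t}-o(1)\ge1-e^{-t}-o(1).\qquad\square
$$

### B.4 Theorem 4

**Proof of (a).** We first find a basis $z_1,\dots,z_k$ in $\mathcal Z$ and a point $z_0=\sum_j\gamma_jz_j\in\mathcal Z$ with $|\gamma_1|=\max_j|\gamma_j|$ arbitrarily large.

If $\mathcal Z$ is unbounded, any fixed basis works after reordering. Otherwise $\mathcal Z$ contains distinct points that are arbitrarily close. Such a pair is linearly independent, since both first entries are 1. Complete the pair to a basis using members of a fixed basis in $\mathcal Z$. The resulting determinant tends to zero, so some member of the fixed basis has unbounded coordinates in the new one.

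Give $z_0$ probability $\gamma_1^{-2}$ and divide the rest equally among $z_1,\dots,z_k$. Let $\eta=X_1=1\{\mathbf Z=z_1\}$, and set any other predictors to zero. The masses $\omega_j=\mathbb E[w1\{\mathbf Z=z_j\}]$ satisfy $\omega_0=1/(4\gamma_1^2)$ and, for large $|\gamma_1|$, $\omega_j\ge1/(6k)$ for $j\ge1$.

The residuals $e_j$ of $\eta-\mathbf Z'\boldsymbol\kappa$ at these points obey the single constraint $\sum_{j\ge1}\gamma_je_j-e_0=\gamma_1$. Minimizing $\sum_j\omega_je_j^2$ gives
$$
f^2=\frac{\gamma_1^2}{1/\omega_0+\sum_{j\ge1}\gamma_j^2/\omega_j}\ge\frac1{4+6k^2}.
$$
If $z_0$ is not sampled, the adjustors reproduce every finite fitted value and $W=0$. Power is thus at most $n/\gamma_1^2$, which can be made arbitrarily small for any $n$. $\square$

**Proof of (b) and (c).** Let $X=\pm1$ with probability $\pi/2$ each, and $X=0$ otherwise. The predictor is constant in the sample with probability at least $1-n\pi$. Fix $\pi$ as small as desired.

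For (b), take $\eta=tX$. Then $\mathbb E[Y]=1/2$ and $\eta_z=0$, so
$$
\phi_{x|z}^2=4\pi t^2,\qquad R^2_{x|z}/(1-R^2_{x|z})=\pi\sinh^2(t/2).
$$
Either measure takes its prescribed value for a suitable $t$. A constant predictor gives $W=0$.

For (c), take $\eta=tX$ in the normal, Gamma and Poisson models. The weights at $X=0$ and $X=1$ stay bounded below as $t\to\infty$, so $f^2\to\infty$. In the Bernoulli model with identity link, take $\mu=1/2+tX$. Then $f^2=\pi t^2/(1/4-t^2)\to\infty$ as $t\uparrow1/2$. $\square$
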